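# With uniformly random costs, the worst supplies and demands force $2^{\Theta(\sqrt n)}$ iterations of the non improving simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Paparrizos' non improving simplex algorithm solves an $n\times n$ Transportation Problem (TP) with total demand $D$ in at most $nD$ iterations. We show that the factor $D$ is needed for almost every cost matrix. Let the costs be independent and uniform on $[0,1]$. With probability tending to one there are, for every $1\le k\le\varepsilon\sqrt n$, supplies and demands with $D\le n^32^k$ that force $2^k$ iterations. Here $\varepsilon>0$ is a constant, and the supplies and demands depend on the costs. The same data are bad for every initial forest with nonnegative feasible dual values. Conversely, with probability at least $1-2^{-n}$, no supplies and demands force more than $8n^32^{6\sqrt n}$ iterations from the empty forest.*

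Keywords: Transportation problem, forest algorithms, lower bounds, random costs, smoothed analysis.

**Résumé.** – *Pour des coûts indépendants et uniformes, avec une probabilité tendant vers un, les pires offres et demandes imposent $2^{\Theta(\sqrt n)}$ itérations à l'algorithme de Paparrizos sur un problème $n\times n$, à partir de la forêt vide. La minoration vaut pour toute forêt initiale dont les valeurs duales sont réalisables et non négatives.*

Mots clés : Problème de transport, bornes inférieures, coûts aléatoires.

## 1. INTRODUCTION

The forest algorithm of Paparrizos [11] solves a TP with $n$ supply nodes, $n$ demand nodes and total demand $D$ in at most $nD-n(n-1)/2$ iterations. This bound ignores the costs. The last section of [11] asks whether it can be improved, and proposes to speed up the algorithm with an initial forest computed from the costs, following Hung and Rom [7]. Algorithms of this family were later found to perform well on uniformly generated problems [9].

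One may therefore hope that the factor $D$ is due to a few exceptional cost matrices. Does a typical matrix make the algorithm polynomial for all supplies and demands? We show that it does not. For a uniformly random matrix, with probability tending to one, the worst supplies and demands force $2^{\Theta(\sqrt n)}$ iterations from the empty forest. Our examples have total demands ranging up to $2^{\Omega(\sqrt n)}$ and need at least $D/n^3$ iterations. On them, the bound of [11] is too large by a factor of at most $n^4$. The lower bound also holds for the Hung-Rom start, and for every other start with nonnegative feasible dual values.

The algorithm is a pivoting form of the successive shortest path method, for which Zadeh [13] gave exponential examples. These were simplified by Disser and Skutella [5]. Tight examples for a related assignment algorithm appear in [10]. All these examples use specially designed costs. For random costs the closest result points in the other direction. Brunsch, Cornelissen, Manthey, Röglin and Rösner [4] bound the expected number of shortest path augmentations by a polynomial, which is $O(n^3)$ in our setting, provided that the supplies and demands are fixed before the costs are drawn. Their lower bound is also polynomial when the cost densities are bounded. Our results determine what happens when the two choices are made in the opposite order. We know of no earlier superpolynomial lower bound or subexponential upper bound for that order.

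We find the counter network of [5] inside the random matrix, with long paths in place of its nodes and arcs. The supplies and demands then isolate it from the rest of the problem. A counter with $k$ levels needs order $k$ paths whose lengths are prescribed to order $k$ binary digits. We obtain one digit per node, which explains the square root. The main work is to tune these paths while keeping all cheap shortcuts out.

Section 2 recalls the algorithm and Section 3 describes the examples. Both bounds are proved in Section 4. Section 5 discusses consequences and limitations.

## 2. PRELIMINARIES

Let $I$ be a set of $n$ row nodes and $J$ a set of $n$ column nodes. The problem is

$$\text{TP}\qquad \min\Big\{\sum_{i,j} c_{ij}x_{ij}:\ \sum_j x_{ij}=a_i,\ \ \sum_i x_{ij}=b_j,\ \ x\ge0\Big\}.$$

The *margins* $a_i,b_j$ are positive integers with $\sum a_i=\sum b_j=D$. All costs in this paper are nonnegative.

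The algorithm of [11] maintains a spanning forest $F_t$ of rooted trees and a flow $x(F_t)\ge0$ that vanishes outside $F_t$. It also maintains dual values $u_i(F_t),v_j(F_t)$ whose reduced costs $c_{ij}-u_i-v_j$ vanish on $F_t$. The equations of (TP) hold except at the roots. A row root has a positive surplus and a column root has a nonnegative deficit. The trees with row roots form $F_t^S$ and the others form $F_t^D$.

The algorithm stops when $F_t^S$ is empty. Otherwise, among the arcs from rows of $F_t^S$ to columns of $F_t^D$, an arc $(g,h)$ of least reduced cost $\delta_t$ enters. It completes a path $P_t$ from a row root to a column root, with forward arcs $P_t^+$ and backward arcs $P_t^-$. As much flow as possible is sent along $P_t$. Then either one end of $P_t$ ceases to be a root or one arc of $P_t^-$ leaves. The subtree that has lost its root changes sides, and its dual values are shifted by $\pm\delta_t$ so that $(g,h)$ gets reduced cost zero. Ties are broken so as to keep the forest strong in the sense of [11]. Our proofs do not use this rule.

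DEFINITION 1: An initial forest of the above kind is an *admissible start* if its dual values satisfy $u^0_i\ge0$, $v^0_j\ge0$ and $u_i^0+v_j^0\le c_{ij}$ for all $i,j$. The *empty start* has no arcs and $u^0=v^0=0$.

The empty start is Step 0 of [11]. The Hung-Rom start, with the dual values $u_i^0=\min_jc_{ij}$ and $v^0=0$, is admissible. So is a start obtained by reducing first the rows and then the columns.

With an admissible start we associate the parametric problem

$$\Phi(\delta)=\max\Big\{\sum_{i,j}(\delta-c_{ij}+u_i^0+v_j^0)\,x_{ij}:\ \sum_jx_{ij}\le a_i,\ \ \sum_ix_{ij}\le b_j,\ \ x\ge0\Big\}.$$

In this problem we also allow zero margins. A node is *saturated* if its constraint is tight, and we write $|x|=\sum x_{ij}$. The function $\Phi$ is convex and piecewise linear, and it vanishes for $\delta\le0$. Away from the breakpoints, its slope equals $|x|$ for every optimal $x$.

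By complementary slackness, a feasible $x$ is optimal if there are numbers $u_i,v_j,U,V$ with $U+V=\delta$ such that

$$u_i+v_j\le c_{ij},\quad\text{with equality if }x_{ij}>0,\tag{1}$$

$$u_i-u_i^0\le U,\quad v_j-v_j^0\le V,\quad\text{with equality at unsaturated nodes.}\tag{2}$$

Indeed, $U-u_i+u_i^0$ and $V-v_j+v_j^0$ are then optimal dual variables. Nodes with zero margin may be omitted from (1) and (2).

DEFINITION 2 (Disser and Skutella [5]): The *counter* $Z_K$ has nodes $s_l,t_l$ for $0\le l\le K$, source $s_K$ and sink $t_K$. Level $0$ is the arc $(s_0,t_0)$, of cost $0$ and capacity $1$. Level $l\ge1$ consists of four arcs of capacity $2^{l-1}$. The arcs $(s_l,s_{l-1})$ and $(t_{l-1},t_l)$ have cost $0$, and the arcs $(s_l,t_{l-1})$ and $(s_{l-1},t_l)$ have cost $2^{l-1}-\frac12$.

We denote the cost of a counter arc $e$ by $\gamma_e$. For $k\le K$, the *capacities of order $k$*, denoted by $\bar y_e$, agree with Definition 2 up to level $k$. On higher levels they are $2^k$ for the arcs of cost zero and $0$ for the other arcs. Note that $\sum\gamma_e<2^{K+1}$ and $\sum\bar y_e<2^{K+2}$.

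## 3. EXAMPLE DESCRIPTION

Let the costs be independent and uniform on $[0,1]$. We fix a sufficiently large constant $d$ and then let $n$ tend to infinity. Implied constants may depend on $d$, and "w.h.p." means with probability tending to one. Let $N=\lfloor n/3\rfloor$, let $L$ be the largest even integer not exceeding $\sqrt N$, and put

$$\Delta=100d,\qquad K=\lfloor L/d^6\rfloor,\qquad \tau=2^{-K-3},\qquad\rho=2^{1-L}.$$

Multiplying the costs and the initial dual values by $N/d$ does not affect the run. Until Theorem 1 is proved we therefore take the costs uniform on $[0,N/d]$. Put $\omega_{ij}=c_{ij}-10$, and call an arc *short* if $c_{ij}\le40$. An arc is short with probability $40d/N$, and then $\omega_{ij}$ is uniform on $[-10,30]$.

Fix disjoint sets $I_1,I_2,I_3$ of $N$ rows each and disjoint sets $J_1,J_2,J_3$ of $N$ columns each. Let $G$ be the graph of short arcs between $I_1$ and $J_1$. Paths and walks in $G$ ignore arc directions.

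DEFINITION 3: Let $P$ be an induced path of $G$ with nodes $\nu_0,\dots,\nu_L$ and arcs $e_1,\dots,e_L$, whose ends are rows. Put $\sigma_0=0$ and $\sigma_l=\omega_{e_l}-\sigma_{l-1}$. We call $P$ a *track* if all its nodes have degree at most $\Delta$ in $G$ and $|\sigma_l|\le2$ for all $l$. Its *drift* is $\sigma(P)=\sigma_L$.

Every node that we use receives a label $\pi$. An arc is *exact* if $\omega_{ij}=\pi_i+\pi_j$. To *label a track from $\xi$* is to give $\nu_l$ the label $\sigma_l+(-1)^l\xi$. This makes all arcs of the track exact.

In the following steps, $W$ is the set of nodes of $G$ used so far, together with their neighbours in $G$.

STEP 1. (*Hubs*). For each node $z$ of $Z_K$ in turn, choose a track $H_z$ avoiding $W$ and label it from $0$. These tracks are the *hubs*.

A *port* of $H_z$ is a column $j\in J_2$ with exactly two short arcs to $I_1$. One must lead to $H_z$ and have $|\omega|\le1$. The other must lead to a row $i(j)$ that lies in no hub. Label $j$ so that the first arc is exact, and put $\xi_j=\omega_{i(j)j}-\pi_j$.

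STEP 2. (*Links*). For each arc $e=(z,z')$ of $Z_K$ in turn, choose unused ports $j$ of $H_z$ and $j'$ of $H_{z'}$, and a track $P$ from $i(j)$ to $i(j')$ avoiding $W$, such that

$$|\xi_j|\le1,\qquad|\tilde\gamma_e-\tau\gamma_e|\le\rho,\qquad\text{where }\ \tilde\gamma_e=\xi_{j'}-\xi_j-\sigma(P).\tag{3}$$

Label $P$ from $\xi_j$. The *link* of $e$ is the path of $L+4$ arcs from $H_z$ through $j$, $P$ and $j'$ to $H_{z'}$. All its arcs are exact except the last but one, $(i',j')$ with $i'=i(j')$, for which

$$\omega_{i'j'}=\pi_{i'}+\pi_{j'}+\tilde\gamma_e.$$

STEP 3. (*Terminals*). Choose a column $q\in J_3$ that has exactly one short arc to $I_1$, and an arc of cost at most $1$ to $I_2$. The former arc must lead to $H_{t_K}$ and have $10\le\omega\le11$.

Then choose a row $p\in I_3$ that has exactly one short arc to the used columns, including $q$, and an arc of cost at most $1$ to an unused column. The former arc must lead to $H_{s_K}$ and have $10\le\omega\le11$. Label $p$ and $q$ so that their arcs to the hubs are exact.

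STEP 4. (*Margins of order $k$, for $1\le k\le K$*). Take the capacities of order $k$ and put $B=2^k+\sum\bar y_e$. Let $x^*$ equal $B$ on each hub arc, $0,\bar y_e,0,\bar y_e,\dots$ along the link of $e$, and zero elsewhere. Let $a^*,b^*$ be the row and column sums of $x^*$, except that $a_p^*=b_q^*=2^k$. For all rows and columns put

$$a_i=5n\,a_i^*+1,\qquad b_j=5n\,b_j^*+1.$$

Let $\Gamma$ consist of the hubs, the links and the arcs joining the terminals to the hubs. By construction, *every arc between nodes of $\Gamma$ that is not an arc of $\Gamma$ has cost greater than $40$*. The labels of $p$ and $q$ lie in $[8,13]$, and all other labels lie in $[-3,3]$.

Only $6K+3$ tracks are used, so at all times

$$|W|\le(6K+3)(L+1)(\Delta+1)\le N/d^4.$$

The margins are positive integers with equal sums. As $\Gamma$ has at most $n$ arcs and $B=O(K2^k)$, their total is $D=O(n^{5/2}2^k)$.

## 4. EXAMPLE CORRECTNESS AND COMPLEXITY

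Our main result is the following.

THEOREM 1: *There is a constant $\varepsilon>0$ such that an $n\times n$ matrix of independent costs, uniform on $[0,1]$, has the following property w.h.p. For every integer $k$ with $1\le k\le\varepsilon\sqrt n$, there are margins with $D\le n^32^k$ on which the algorithm performs at least $2^k$ iterations from every admissible start.*

Lemmas 2 to 5 show that the example works if it can be built. Lemmas 6 to 9 show that it can be built.

LEMMA 2: *Suppose that the algorithm performs $t^*$ iterations from an admissible start, and put $\delta_{-1}=0$, $\delta_{t^*}=\infty$. Then $\delta_t$ is nondecreasing, and $x(F_t)$ is optimal for $\Phi(\delta)$ when $\delta_{t-1}\le\delta\le\delta_t$. In particular, $\Phi$ has at most $t^*+1$ positive slopes.*

*Proof:* For the forest $F_t$ define

$$u_i(\delta)=u_i(F_t)+\delta,\qquad v_j(\delta)=v_j(F_t)-\delta\qquad\text{on }F_t^S,\tag{4}$$

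and $u_i(\delta)=u_i(F_t)$, $v_j(\delta)=v_j(F_t)$ on $F_t^D$. Assume that these values are dual feasible at $\delta_{t-1}$, which is true for $t=0$. As $\delta$ grows, the only reduced costs that decrease are those from rows of $F_t^S$ to columns of $F_t^D$. The least of them is $\delta_t-\delta$. Hence $\delta_t\ge\delta_{t-1}$, and feasibility holds up to $\delta_t$. By the dual update, $F_t$ and $F_{t+1}$ give the same values at $\delta_t$, which continues the induction.

We obtain continuous functions on $[0,\infty)$ that start at $(u^0,v^0)$ and satisfy (1). Each $u_i(\delta)$ has slopes $0$ and $1$, and slope $1$ as long as $i$ is a root. Each $v_j(\delta)$ has slopes $0$ and $-1$, and slope $0$ as long as $j$ is a root. Roots are never created, and only roots can be unsaturated. So (2) holds with $U=\delta$ and $V=0$. □

LEMMA 3: *Let $x$ be optimal for $\Phi(\delta)$. If the margins are increased by amounts whose sum over all nodes is $R$, the new problem has an optimal solution $x'$ with $\big||x'|-|x|\big|\le R$.*

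*Proof:* Choose a new optimal solution $x'$ nearest to $x$ in the $\ell_1$ norm. By flow decomposition [2], $x'-x$ is a sum of flows on alternating paths and cycles. These agree in sign with $x'-x$ on every arc and in every row and column sum.

Let $f$ be one of the terms. Then $x'-f$ is feasible for the new margins. Suppose that a small positive multiple of $f$ could be added to $x$ within the old margins. Then $f$ would have nonpositive objective value, and $x'-f$ would be a nearer optimal solution. Hence every term is a path that increases the sum at a node saturated by $x$. The amounts on these paths add up to at most $R$, and each path changes $|x|$ by at most its amount. □

The next lemma is a form of Lemma 1 of [5].

LEMMA 4: *With the capacities of order $k$, the maximum flow value in $Z_K$ is $2^k$, and successive units of flow have marginal costs $0,1,\dots,2^k-1$.*

*Proof:* The levels above $k$ only pass the flow on at no cost, so we may assume $K=k$. We use induction, the case $k=0$ being clear. Put $\kappa=2^{k-1}$.

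A flow of value $\lambda$ sends an amount $\lambda'\ge0$ through the lower levels. It sends $\lambda-\lambda'$ over the two arcs of cost $\kappa-\frac12$, each of which can carry at most $\kappa-\lambda'$. Thus $\lambda'\le\min\{\lambda,2\kappa-\lambda\}$, and equality is attainable for $0\le\lambda\le2\kappa$. It is optimal, because the marginal costs of the lower levels are at most $\kappa-1$. So the first $\kappa$ units cost $0,\dots,\kappa-1$. The next ones cost $(2\kappa-1)-(\kappa-1),\dots,(2\kappa-1)-0$. □

The links act as capacitated arcs, as in the usual transformation that removes capacities [2].

LEMMA 5: *If Steps 1 to 3 succeed, the margins of order $k$ force at least $2^k-1$ iterations from every admissible start.*

*Proof:* Fix a start and put $\delta^*=10+\pi_p+\pi_q-u_p^0-v_q^0$. Given $\lambda\in\{1,\dots,2^k\}$, choose $\eta$ with $\lambda-\frac34<\eta/\tau<\lambda-\frac14$ such that $\delta^*+\eta$ is not a breakpoint of $\Phi$.

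*A flow in the counter.* Let $y$ be an integer flow in $Z_K$, with capacities of order $k$, that maximizes $\eta\cdot\text{value}(y)-\sum\tilde\gamma_ey_e$ among all flows. With $\tau\gamma_e$ in place of $\tilde\gamma_e$, Lemma 4 shows that the value $\lambda$ beats every other integer value by at least $\tau/4$. By (3), this replacement changes the objective of any flow by less than $\rho2^{K+2}<\tau/8$. Hence $y$ has value $\lambda$.

Add an uncapacitated return arc $(t_K,s_K)$ of cost $-\eta$ carrying $\lambda$. The residual network has no negative cycle. Let $\phi_z$ be the least cost of a residual path, possibly empty, that ends at $z$. Then

$$\phi_{t_K}-\phi_{s_K}=\eta,\qquad|\phi_z|\le\eta+\sum|\tilde\gamma_e|\le\tfrac12.$$

Moreover, for $e=(z,z')$,

$$\phi_{z'}<\phi_z+\tilde\gamma_e\ \Rightarrow\ y_e=0,\qquad\phi_{z'}>\phi_z+\tilde\gamma_e\ \Rightarrow\ y_e=\bar y_e.\tag{5}$$

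*A primal solution for the margins $a^*,b^*$.* Starting from $x^*$, change the flows along the link of each $e$ to $y_e,\bar y_e-y_e,y_e,\dots$, and put $\lambda$ on the two terminal arcs. By conservation of $y$, the imbalances created in any hub sum to zero. They can be removed by changing each arc of that hub by at most $B$. This gives a feasible $x$ that saturates all nodes except possibly $p$ and $q$, with $|x|=|x^*|+\lambda$.

*A dual solution.* Consider the hub $H_z$, any terminal attached to it, and the inner nodes of the links leaving it, other than their last ports. On these nodes put

$$u_i=5+\pi_i-\phi_z,\qquad v_j=5+\pi_j+\phi_z.$$

At the last port $j'$ of the link of $e=(z,z')$ put

$$v_{j'}=5+\pi_{j'}+\min\{\phi_z+\tilde\gamma_e,\ \phi_{z'}\}.$$

The two arcs of $\Gamma$ at $j'$ carry $y_e$ and $\bar y_e-y_e$, and they satisfy (1) by (5). All other arcs of $\Gamma$ have reduced cost zero.

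We have $u_p,v_q\in[12.5,\,18.5]$, and all other dual values lie in $[1,9]$. So (1) also holds for the remaining arcs between nodes of $\Gamma$, whose costs exceed $40$.

Each terminal meets an arc of cost at most $1$, so admissibility gives $u_p^0,v_q^0\le1$. Therefore $U=u_p-u_p^0$ and $V=v_q-v_q^0$ exceed $9$, and (2) follows from $u^0,v^0\ge0$. As $U+V=\delta^*+\eta$, the flow $x$ is optimal at this parameter for the margins $a^*,b^*$.

*The actual margins.* Multiply $x,a^*,b^*$ by $5n$ and apply Lemma 3 with $R=2n$. The slope of $\Phi$ at $\delta^*+\eta$ is within $2n$ of $5n(|x^*|+\lambda)$. The $2^k$ choices of $\lambda$ thus give distinct positive slopes, and Lemma 2 applies. □

We turn to the existence of the example. The *coarse data* are the graph $G$ and the integers $\lfloor L\omega_e\rfloor$ for its arcs. Given the coarse data, the fractional parts $\{L\omega_e\}$ are independent and uniform on $[0,1)$.

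DEFINITION 4: An arc $e$ of $G$ with $-1\le\omega_e<1$ is an *exit* of its row if $\lfloor L\omega_e\rfloor$ is even, and an exit of its column otherwise. It is *positive* if $\omega_e\ge0$ and *negative* otherwise. A node is *bad* if its degree in $G$ exceeds $\Delta$, or if it has fewer than $d/4$ exits of one of the two signs.

These notions depend only on the coarse data.

LEMMA 6: *W.h.p. every set of $s\le N/d^3$ nodes spans at most $2s$ arcs of $G$, and at most $N/d^4$ nodes are bad.*

*Proof:* The expected number of sets of $s$ nodes that span at least $2s$ arcs is at most

$$\binom{2N}{s}\binom{\lfloor s^2/4\rfloor}{2s}\Big(\frac{40d}N\Big)^{2s}\le\Big(\frac{50e^3d^2s}{N}\Big)^s.$$

The sum over $1\le s\le N/d^3$ tends to zero.

The degree of a node is binomial with mean $40d$, and its number of exits of a given sign is binomial with mean $d/2$. By Chernoff's bounds, it is bad with probability at most $3e^{-d/16}$. These events are independent among the rows, and also among the columns. The second claim follows from the law of large numbers. □

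The next proof counts paths by an induction of the kind used by Rosenfeld [12]. It also uses a known bound on eigenvalues by orientations, *see* Hayes [6].

LEMMA 7: *Assume the conclusions of Lemma 6, and let $W$ be any set of at most $N/d^4$ nodes of $G$. The coarse data and $W$ determine a set $X$ of at least $N/2$ rows, sets $X_i$ $(i\in X)$ of at least $N^{0.9}$ rows, and nonempty families $\mathcal P_{ii'}$ $(i\in X,\ i'\in X_i)$ of tracks from $i$ to $i'$ avoiding $W$, such that:*

*(a) in each of these tracks, $e_l$ is an exit of $\nu_{l-1}$ for all $l$;*

*(b) no set of at most $N/(2d^3)$ arcs contains more than a fraction $2^{-10L}$ of the tracks of a family.*

*Proof:* Delete $W$ and the bad nodes. Then delete, one at a time, any node with at least $d/8$ deleted neighbours. Suppose that this happens $s=\lceil2N/d^4\rceil$ times. At that moment at most $2s$ nodes have been deleted, and they span at least $sd/8>4s$ arcs, contrary to Lemma 6.

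The remaining graph, called the *core*, therefore has at least $N/2$ rows. Let $X$ be the set of these rows. Every node of the core has at least $d/8$ exits of each sign within the core.

*Counting walks.* Consider a subgraph of the core with at most $N/d^3$ nodes. By Lemma 6, each of its subgraphs has a node of degree at most $4$. So it has an orientation with out-degrees at most $4$ and in-degrees at most $\Delta$. The matrix of this orientation has spectral norm at most $\sqrt{4\Delta}$. Hence the adjacency matrix has norm at most $\theta=4\sqrt\Delta$. In such a subgraph, the number of walks of length $s$ from a given node to a set $S$ is at most

$$\theta^s\sqrt{|S|}.\tag{6}$$

Put $r=\lfloor0.99\log_\Delta N\rfloor$. A ball of radius $r$ in the core has at most $2N^{0.99}$ nodes. So for $s\le r$, the bound (6) holds in the whole core. Put $\beta=d/16$. As $d$ is large, $\theta/\beta=640/\sqrt d\le\Delta^{-0.49}$, and therefore

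$$(\theta/\beta)^r\le N^{-0.48}.\tag{7}$$

*Counting tracks.* Fix $i\in X$. Along a path $\nu_0=i,\nu_1,\dots$ of the core, put $\hat\sigma_0=0$ and $\hat\sigma_l=\lfloor L\omega_{e_l}\rfloor/L-\hat\sigma_{l-1}$. Call the path *steered* if each $e_l$ is an exit of $\nu_{l-1}$, positive when $\hat\sigma_{l-1}\ge0$ and negative otherwise. For a steered path, $|\hat\sigma_l|\le1$ and $|\sigma_l-\hat\sigma_l|\le l/L$. So an induced steered path of length $L$ is a track.

Let $C_l$ be the number of induced steered paths of length $l$ from $i$. We prove by induction that

$$C_{l+1}\ge\beta C_l\qquad(0\le l<L).\tag{8}$$

There are at least $(d/8)C_l$ ways to extend one of these paths by an exit of the required sign. The last arc of the path is not an exit of $\nu_l$, and the path is induced, so $\nu_{l+1}$ is a new node. The extension fails to be induced only if $\nu_{l+1}$ is adjacent to $\nu_{l+1-s}$ for some $s\ge3$.

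If $s<r$, the extension is determined by its first $l+1-s$ arcs and a closed walk of length $s+1$. By (6) and the induction hypothesis, the number of such failures is at most

$$\sum_{s\ge3}\beta^{1-s}C_l\,\theta^{s+1}\le2\theta^4\beta^{-2}C_l.$$

The coefficient $2\theta^4\beta^{-2}$ does not depend on $d$.

If $s\ge r$, fix the first $l+1-r$ arcs. The last $r$ arcs lead to one of at most $\Delta L$ neighbours of this initial part. By (6) and (7), the number of such failures is at most

$$C_{l+1-r}\,\theta^r\sqrt{\Delta L}\le\beta\sqrt{\Delta L}\,N^{-0.48}C_l=o(C_l).$$

For large $d$, the two kinds together exclude at most $(d/16)C_l$ extensions. This proves (8).

*The families.* Let $\mathcal P_{ii'}$ consist of the induced steered paths of length $L$ from $i$ to $i'$. Let $X_i$ be the set of rows $i'$ with $|\mathcal P_{ii'}|\ge C_L/(2N)$. At least half of the $C_L$ paths end in $X_i$. By (6), (7) and (8),

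$$C_L/2\le C_{L-r}\,\theta^r\sqrt{|X_i|}\le C_L\,N^{-0.48}\sqrt{|X_i|},$$

so $|X_i|\ge N^{0.9}$.

Property (a) holds by definition. For (b), the core arcs in the given set form a subgraph to which (6) applies. They contain at most $\theta^L$ members of a family, and the family has at least $\beta^L/(2N)$ members. Finally, $2N(\theta/\beta)^L\le2^{-10L}$. □

The set $W$ in Step 2 depends on the exact costs of $G$. We therefore need to control the drifts for all sets $W$ at once. Related facts are known for random subset sums [8] and, through random cyclic lifts, for unrestricted walks in a graph [1]. Here the paths have to be induced, and we use property (b).

LEMMA 8: *W.h.p. the following holds for all $W,i,i'$ of Lemma 7. The set $\Lambda_{ii'}$ of real numbers within $\rho$ of the drift of a member of $\mathcal P_{ii'}$ has measure at least $1/L$.*

*Proof:* Condition on coarse data that satisfy Lemma 6. This fixes all the families. Take a prime $Q$ with $2^L<Q<2^{L+1}$ and a primitive $Q$-th root of unity $\zeta$. The numbers $f_e=\lfloor Q\{L\omega_e\}\rfloor$ are independent and uniform modulo $Q$.

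Fix a family $\mathcal P$. For $P\in\mathcal P$ we have $\sigma(P)=\sum_{e\in P}\pm\omega_e$. By (a), the sign is minus for exits of rows and plus for exits of columns, so it depends only on $e$. With the same signs put

$$f(P)=\sum_{e\in P}\pm f_e,\qquad\psi(\alpha)=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}\zeta^{\alpha f(P)}.$$

Let $1\le\alpha<Q$ and $m=\lfloor N/(2d^3L)\rfloor$, so that $m<Q$. Draw two lists of $m$ tracks independently and uniformly from $\mathcal P$. Expanding the power shows that $\mathrm E|\psi(\alpha)|^{2m}$ is the probability that the two lists use every arc equally often. In that event each track of the second list lies in the union of the first list. This union has at most $N/(2d^3)$ arcs, so by (b) the probability is at most $2^{-10Lm}$. Markov's inequality gives

$$\Pr\big[|\psi(\alpha)|\ge1/Q\big]\le Q^{2m}2^{-10Lm}\le2^{-6Lm}\le2^{-2N/d^3}.$$

The number of choices of $W,i,i',\alpha$ is at most $(2ed^4)^{N/d^4}N^2Q\le2^{N/d^3}$. So w.h.p. $|\psi(\alpha)|<1/Q$ for all of them.

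In this case, for each residue $f_0$, the fraction of tracks with $f(P)\equiv f_0$ is

$$\frac1Q\Big(1+\sum_{\alpha=1}^{Q-1}\zeta^{-\alpha f_0}\psi(\alpha)\Big)>0.$$

Modulo $1/L$, the drift $\sigma(P)$ is within $1/Q$ of $f(P)/(QL)$. Hence every real number is, modulo $1/L$, within $2/Q<\rho$ of a drift. So $\Lambda_{ii'}$ meets every class modulo $1/L$, and its measure is at least $1/L$. □

LEMMA 9: *W.h.p. Steps 1 to 3 can be carried out.*

*Proof:* Condition on costs in $I_1\times J_1$ that satisfy Lemmas 6 and 8. Lemma 7 provides the hubs.

*Ports.* The columns of $J_2$ are ports of a given hub independently, each with probability at least

$$\frac L2\cdot\frac{2d}N\cdot\frac N2\cdot\frac{40d}N\cdot\Big(1-\frac{40d}N\Big)^N=\Omega(L/N).$$

By Chernoff's bound, w.h.p. every hub has at least $8M$ ports, where $M=\Theta(L)$ and $M\le L$. A node of $Z_K$ meets at most four arcs. So each arc can be given two groups of $M$ ports at its tail and two at its head, with all groups disjoint.

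Condition on which columns are ports and on their arcs to the hubs. The variables $i(j)$ and $\xi_j$ are then all independent. Each $i(j)$ is uniform on the rows of $I_1$ outside the hubs. Each $\xi_j$ is uniform on an interval of length $40$ that contains $[-7,7]$. We reveal these variables only when the arc that owns the port is treated.

*Links.* Consider an arc $e$ and the current set $W$. Replace each $\Lambda_{ii'}$ by a subset of measure exactly $1/L$. These sets lie in $[-3,3]$. Take one tail group and one head group of $e$. Call a pair $(j,j')$ from them *good* if

$$i(j)\in X,\qquad i(j')\in X_{i(j)},\qquad|\xi_j|\le1,\qquad\xi_{j'}-\xi_j-\tau\gamma_e\in\Lambda_{i(j)\,i(j')}.$$

A good pair yields a link satisfying (3). As $0\le\tau\gamma_e\le1$, the required values of $\xi_{j'}$ lie in $[-5,5]$. So a pair is good with probability at least

$$\frac12\cdot N^{-0.1}\cdot\frac1{20}\cdot\frac1{40L}.$$

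The number $Y$ of good pairs thus has mean $\mathrm EY=\Omega(N^{0.4})$.

Disjoint pairs are independent. Given the variables of one of its ports, a pair is good with probability at most $1/(40L)$. Therefore

$$\operatorname{Var}Y\le\Big(1+\frac{2M}{40L}\Big)\mathrm EY\le2\,\mathrm EY.$$

By Chebyshev's inequality, $\Pr[Y=0]=O(N^{-0.4})$. The other two groups give an independent second attempt. So the arc $e$ fails with conditional probability $O(N^{-0.8})$. There are $O(\sqrt N)$ arcs, and w.h.p. none fails.

*Terminals.* No cost in the columns $J_3$ or the rows $I_3$ has been examined so far. The columns of $J_3$ meet the requirements on $q$ independently, each with probability $\Omega(L/N)$. These requirements involve only $I_1\cup I_2$. Once $q$ is chosen, the rows of $I_3$ meet the requirements on $p$ independently, each with probability $\Omega(L/N)$. So Step 3 fails with probability $e^{-\Omega(L)}$. □

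*Proof of Theorem 1:* By Lemma 9 the graph $\Gamma$ exists w.h.p., and it does not depend on $k$. Put $\varepsilon=1/(2d^6)$. If $k\le\varepsilon\sqrt n$ and $n$ is large, then $k+1\le K$. The margins of order $k+1$ have $D=O(n^{5/2}2^k)\le n^32^k$. By Lemma 5 they force at least $2^{k+1}-1\ge2^k$ iterations from every admissible start. □

The next theorem shows that the order $\sqrt n$ of the exponent cannot be increased, for uniform costs or for any other bounded densities. We return to costs in $[0,1]$. As in [4], we cut the range of the path lengths into small intervals. To treat all margins at once, we use Balinski's idea [3] of identifying a dual feasible tree by its degrees.

THEOREM 10: *Let the costs be independent, with values in $[0,1]$ and densities at most $\varphi$. With probability at least $1-2^{-n}$, for all margins simultaneously, the algorithm stops after at most $8\varphi n^32^{6\sqrt n}$ iterations from the empty start.*

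*Proof:* Almost surely the costs are linearly independent over the rationals, and we assume this. Put $r=\lceil3\sqrt n\rceil$ and $\eta=2^{-r}/(\varphi n^2)$.

A *configuration* consists of a node set $S$ and a spanning forest $T$ of the following kind. One tree of $T$ contains exactly one row and one column of $S$, and every other tree contains exactly one node of $S$. The costs on $T$ then determine dual values through three conditions: $u_i+v_j=c_{ij}$ on $T$, $v_j=0$ at the columns of $S$, and all $u_i$ are equal at the rows of $S$.

We first show that the following statement holds with probability at least $1-2^{-n}$.

(∗) In every dual feasible configuration, fewer than $r$ arcs outside $T$ have reduced cost at most $\eta$.

Fix a set $R$ of $r$ arcs and condition on all other costs. Consider the configurations with $T\cap R=\varnothing$ that are dual feasible outside $R$. Suppose that two of them have forests $T,T'$ with the same degrees. Using the dual values of the first, we get

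$$\sum_Tc_{ij}=\sum_T(u_i+v_j)=\sum_{T'}(u_i+v_j)\le\sum_{T'}c_{ij}.$$

By symmetry equality holds, so $T=T'$.

There are at most $\binom{3n}n^2\le2^{6n}$ degree sequences and $2^{2n}$ sets $S$. Hence there are at most $2^{8n}$ such configurations. For each of them, all reduced costs on $R$ lie in $[0,\eta]$ with probability at most $(\varphi\eta)^r$. Summing over $R$, we find that (∗) fails with probability at most

$$n^{2r}2^{8n}(\varphi\eta)^r=2^{8n-r^2}\le2^{-n}.$$

Now assume (∗) and take any margins. With the empty start, every root has dual value zero in $F_t$. Therefore

$$\delta_t=\sum_{P_t^+}c_{ij}-\sum_{P_t^-}c_{ij},\qquad0\le\delta_t\le n.$$

If $\delta_{t+1}=\delta_t$, linear independence gives $P_{t+1}^+=P_t^+$ and $P_{t+1}^-=P_t^-$. This is impossible, because either an end of $P_t$ is no longer a root or an arc of $P_t^-$ is missing from $F_{t+1}$. So by Lemma 2 the $\delta_t$ increase strictly, and the paths $P_t$ are distinct.

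Split the run into maximal blocks in which the root set and $\lfloor\delta_t/\eta\rfloor$ are constant. There are at most $2n+n/\eta\le2\varphi n^32^r$ blocks.

Let $t$ be the first iteration of a block. The roots and $T=F_t\cup\{(g,h)\}$ form a configuration. Its dual values are those of (4) at $\delta=\delta_t$, so it is dual feasible. The reduced costs of $u(\delta),v(\delta)$ change at rate at most one, and an arc has reduced cost zero when it enters. Hence every arc that enters during the block has reduced cost at most $\eta$ in this configuration. By (∗), the block uses at most $r$ arcs outside $F_t$.

Identify all roots to one node. Then $F_t$ becomes a spanning tree, and the paths of the block become distinct cycles. A cycle is determined by its arcs outside a spanning tree, so the block has at most $2^r$ iterations. The total is at most $2\varphi n^34^r\le8\varphi n^32^{6\sqrt n}$. □

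## 5. CONCLUDING REMARKS

In [11] the iterations are grouped into stages, during which the deficit forest shrinks, and the number of stages is singled out as the quantity to be determined. A stage has $O(n)$ iterations. So for uniform costs and the empty start, the largest number of stages over all margins is also $2^{\Theta(\sqrt n)}$ w.h.p.

Lemma 5 counts slopes of $\Phi$, so its bound cannot be avoided by treating degeneracy differently. For the empty start, $\Phi$ is the convex conjugate of the least cost of shipping a prescribed total amount. Theorem 1 therefore applies to every method that traces this cost function one linear piece at a time, including the successive shortest path method. In particular, the polynomial bound of [4] fails when the margins may depend on the costs, even on a complete bipartite graph with uniform costs.

Some restriction on the start is necessary in Theorem 1, since an optimal forest needs no iterations. Theorem 10 is proved only for the empty start. Our constant $\varepsilon$ is very small, so the examples say nothing about problem sizes like those tested in [9]. We also do not know how to find the bad margins in polynomial time. It remains open whether this is possible, and whether the logarithm of the largest number of iterations, divided by $\sqrt n$, converges in probability.
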